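\documentclass{amsart}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}
\def\tB{{\tens{B}}}
\def\tI{{\tens{I}}}
\def\tS{{\tens{S}}}
\def\tU{{\tens{U}}}
\def\tV{{\tens{V}}}
\def\tW{{\tens{W}}}
\def\tX{{\tens{X}}}
\def\tY{{\tens{Y}}}
\def\tZ{{\tens{Z}}}
\def\Hbar{\overline{H}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\step}{step}

\begin{document}

\title{A short convergence proof for randomized Kaczmarz methods on factorized t-product systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

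\begin{abstract}
The methods FacTBRK and FacTBREK of Castillo et al.\ solve a t-product system $\tU\tV\tX=\tY$ by interlacing randomized block Kaczmarz steps on the factors. We derive convergence bounds for both methods from one lemma, proved by expanding one square. The hypotheses are the original ones, the constants are smaller, and there are systems for which the bounds are equalities at every iteration. The original theorem is false as printed, and we give counterexamples to both of its parts. We prove both parts in corrected form in full generality, and recover the printed inequalities verbatim under explicit conditions.
\end{abstract}
\maketitle

\section{Introduction}

Kaczmarz methods solve a linear system while reading only a few of its equations at a time, which makes them useful for large matrix and tensor problems. Sometimes the operator is available only as a product, as when an image has been blurred twice. One then has a system
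\begin{equation}\label{eq:full}
\tU\tV\tX=\tY,\qquad \tU\in\R^{m\times m_1\times p},\quad \tV\in\R^{m_1\times n\times p},\quad \tY\in\R^{m\times l\times p},
\end{equation}
which splits into the \emph{outer system} $\tU\tZ=\tY$ and the \emph{inner system} $\tV\tX=\tZ$. Castillo et al.~\cite{source} introduced two methods that work on both systems at once. Their main result, \cite[Theorem~1]{source}, bounds the mean squared error, and its proof passes through six lemmas and an auxiliary theorem. This note gives a proof with one lemma and corrects two errors in the statement. All references to~\cite{source} are to the arXiv version of December 2024.

\subsection{Notation and Definitions}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. Let $[m]=\{1,\dots,m\}$. The frontal slices of a tensor $\tA$ are $\tA_1,\dots,\tA_p$, and $\tA_{\tau::}$ consists of the row slices indexed by $\tau$.

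\begin{definition}[\cite{KM}]
The matrix $\unfold(\tA)$ stacks $\tA_1,\dots,\tA_p$ vertically, and $\bcirc(\tA)$ is the block-circulant matrix with first block column $\unfold(\tA)$. The t-product, transpose, and identity tensor are determined by
\[
\unfold(\tA\tX)=\bcirc(\tA)\unfold(\tX),\qquad \bcirc(\tA^*)=\bcirc(\tA)^T,\qquad \bcirc(\tI)=I.
\]
\end{definition}

The map $\bcirc$ preserves products and inverses, and $\unfold$ preserves the Frobenius norm. The \emph{row space} of $\tA$ is the set of tensors $\tA^*\tW$. By unfolding, the least-norm solution of a consistent system $\tA\tX=\tB$ lies in it.

Each operator $\tA$ comes with a family $T_\tA$ of nonempty sets of row indices, called blocks, and a probability distribution on $T_\tA$. Let $d_\tA$ be the largest size of a block, and let $c_\tA$ be the largest number of blocks that share an index. The operators we need are $\tU$, $\tV$, and $\tU^*$. The blocks of $\tU^*$ are the singletons in $[m_1]$. All three distributions are arbitrary. We keep the standing assumption of~\cite{source}.

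\begin{assumption}
For each of these operators and each $\tau\in T_\tA$, the tensor $\tA_{\tau::}\tA_{\tau::}^*$ is invertible.
\end{assumption}

A block Kaczmarz step for $\tA\tX=\tB$ is the map
\[
\step_{\tA,\tau}(\tX,\tB)=\tX-\tA_{\tau::}^*(\tA_{\tau::}\tA_{\tau::}^*)^{-1}(\tA_{\tau::}\tX-\tB_{\tau::}).
\]
Write $A=\bcirc(\tA)$, $X=\unfold(\tX)$, and $B=\unfold(\tB)$. Let $R_\tau$ be the matrix that selects the rows $\tau$ of every frontal slice, so that $\bcirc(\tA_{\tau::})=R_\tau A$. The unfolded step is
\begin{equation}\label{eq:step}
X\mapsto X-A^TH_\tau(AX-B),\qquad\text{where}\quad H_\tau=R_\tau^T(R_\tau AA^TR_\tau^T)^{-1}R_\tau .
\end{equation}
The matrix $H_\tau$ is symmetric positive semidefinite, and direct multiplication gives $H_\tau AA^TH_\tau=H_\tau$. The matrix $A^TH_\tau A$ is the orthogonal projector denoted $\bcirc(\mathcal P_{\tA_{\tau::}})$ in~\cite{source}. We put $\Hbar=\E[H_\tau]$.

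\subsection{Related Work}

Strohmer and Vershynin~\cite{SV} proved that randomized Kaczmarz converges linearly in expectation. Needell~\cite{Needell} treated a perturbed right-hand side.

\subsubsection{Extended Methods}
Zouzias and Freris~\cite{ZF} reached the least-squares solution by adding a second sequence of projections. Du~\cite{Du19} sharpened their bound. The simplest earlier argument we know for three interlaced sequences is that of Du and Sun~\cite{DS}. They treat single rows and columns of one matrix, sampled by squared norm, and prove a separate theorem for each of one, two, and three sequences. The last two proofs compare each step with an auxiliary unperturbed step. Unrolling the error recursion exactly and looking for equality cases, as we do, follows~\cite{Du19,DS}.

\subsubsection{Block Methods}
Needell and Tropp~\cite{NT} analyzed randomized block projections. We take the matrix $H_\tau$, its algebra, and the rate measured on the row space from the sketch-and-project theory of Gower and Richt\'arik~\cite{GR} and Richt\'arik and Tak\'a\v c~\cite{RT}. The trace argument for~\eqref{eq:trace} below is also from~\cite{GR}.

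\subsubsection{Methods for Factorized Systems}
Ma, Needell, and Ramdas~\cite{MNR} introduced interlaced methods for a product of two matrices. Du~\cite{Du22} related an extended Kaczmarz method to an interlaced one by viewing the normal equations as a factorized system. We use his observation with three factors.

\subsubsection{Tensor Methods}
Ma and Molitor~\cite{MM} carried randomized Kaczmarz over to the t-product. The methods of~\cite{source} combine their step with block sampling and interlacing.

\subsection{Contributions}

We first recall the two methods. Both start from $\tZ^{(0)}=0$ and $\tX^{(0)}=0$, and all samples $l_t\in T_{\tU^*}$, $\mu_t\in T_\tU$, $\nu_t\in T_\tV$ are independent. \textbf{FacTBRK} is the iteration
\[
\tZ^{(t)}=\step_{\tU,\mu_t}(\tZ^{(t-1)},\tY),\qquad
\tX^{(t)}=\step_{\tV,\nu_t}(\tX^{(t-1)},\tZ^{(t)}).
\]
\textbf{FacTBREK} also sets $\tW^{(0)}=\tY$, and iterates
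\begin{gather*}
\tW^{(t)}=\step_{\tU^*,l_t}(\tW^{(t-1)},0),\qquad
\tZ^{(t)}=\step_{\tU,\mu_t}(\tZ^{(t-1)},\tY-\tW^{(t)}),\\
\tX^{(t)}=\step_{\tV,\nu_t}(\tX^{(t-1)},\tZ^{(t)}).
\end{gather*}

\begin{definition}\label{def:constants}
Our bounds use two constants for each operator $\tA$:
\[
\rho_\tA=1-\min\{\langle Ax,\Hbar Ax\rangle : x\in\range(A^T),\ \|x\|_2=1\}\in[0,1],
\qquad \kappa_\tA=\|\Hbar\|_2\|A\|_2^2 .
\]
With $\sigma_\tau$ the least positive singular value of $R_\tau A$, the constants of~\cite{source} are $\alpha_\tA=1-\sigma_{\min}(A^T\Hbar A)$, $\beta_\tU=\alpha_{\tU^*}$, and
\[
\theta_\tA=\begin{cases}
d_\tA\, p\,c_\tA\big/\sum_{\tau\in T_\tA}\sigma_\tau^2 & \text{if $\tau$ is drawn with probability proportional to }\sigma_\tau^2,\\
d_\tA\, p\,\E[\sigma_\tau^{-2}] & \text{otherwise.}
\end{cases}
\]
We abbreviate $K_\tA=\theta_\tA\|A\|_2^2$.
\end{definition}

\begin{theorem}\label{thm:main}
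Suppose that $\|\tU\tZ-\tY\|_F$ has a unique minimizer $\tZ^\ddagger$, and that $\tV\tX=\tZ^\ddagger$ is consistent with least-norm solution $\tX^\ddagger$.
\begin{enumerate}
\item If $\tU\tZ^\ddagger=\tY$, then FacTBRK satisfies
\[
\E\|\tX^{(t)}-\tX^\ddagger\|_F^2\le\Big(\rho_\tV^t+\kappa_\tV\sum_{s=1}^t\rho_\tV^{t-s}\rho_\tU^s\Big)\|\tX^\ddagger\|_F^2 .
\]
\item Whether or not $\tU\tZ^\ddagger=\tY$, FacTBREK satisfies
\[
\E\|\tX^{(t)}-\tX^\ddagger\|_F^2\le\Big(\rho_\tV^t+\kappa_\tV\sum_{s=1}^t\rho_\tV^{t-s}\Big(\rho_\tU^s+\kappa_\tU\sum_{r=1}^s\rho_\tU^{s-r}\rho_{\tU^*}^r\Big)\Big)\|\tX^\ddagger\|_F^2 .
\]
\end{enumerate}
Moreover, each operator satisfies
\begin{equation}\label{eq:compare}
\rho_\tA\le\alpha_\tA\qquad\text{and}\qquad\kappa_\tA\le K_\tA/(d_\tA p).
\end{equation}
\end{theorem}

These are exactly the hypotheses of \cite[Theorem~1]{source}. In part~(1), the solutions of~\eqref{eq:full} are those of $\tV\tX=\tZ^\ddagger$, so $\tX^\ddagger$ is also the least-norm solution of~\eqref{eq:full}.

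To state the bounds printed in~\cite{source}, put $h=\lfloor t/2\rfloor$. Let $C_t(a,b)=\min\{a,b\}/|a-b|$ if $a,b$ are distinct and nonzero, and let $C_t(a,b)=t$ otherwise. The factors claimed there in front of $\|\tX^\ddagger\|_F^2$ are
\begin{gather}
\alpha_\tV^t+K_\tV\,C_t(\alpha_\tV,\alpha_\tU)\max\{\alpha_\tV,\alpha_\tU\}^t,\tag{P1}\label{P1}\\
\alpha_\tV^t+K_\tV(t+1)\,\alpha_\tV^h\Big(\alpha_\tU^h+K_\tU\,C_t(\alpha_\tU,\beta_\tU)\max\{\alpha_\tU,\beta_\tU\}^h\Big),\tag{P2}\label{P2}
\end{gather}
for parts (1) and (2) respectively, the latter when $\alpha_\tV\ne0$. \emph{Neither holds in general}; see Section~\ref{sec:counter}. Both errors arise in estimating scalar sums. For~\eqref{P1}, a geometric series is started one term too late when $\alpha_\tV<\alpha_\tU$. For~\eqref{P2}, every term of a convolution is bounded by the middle one. The next statement gives the corrected closed forms.

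\begin{corollary}\label{cor:printed}
Assume the hypotheses of the corresponding part of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The bound \eqref{P1} holds verbatim unless $0<d_\tV p\,\alpha_\tV<\alpha_\tU$. In particular, it holds whenever $p\ge2$ and $d_\tV<n$. In the excluded case it holds with $C_t$ multiplied by $\alpha_\tU/\alpha_\tV$.
\item[(b)] The bound \eqref{P2} holds once each of its three $h$-th powers is replaced by $\max\{\alpha_\tV,\alpha_\tU,\beta_\tU\}^h$ and, if $0<d_\tU p\,\alpha_\tU<\beta_\tU$, the factor $C_t$ is multiplied by $\beta_\tU/\alpha_\tU$.
\item[(c)] The bound \eqref{P2} holds verbatim if $p\ge2$, $d_\tU<m_1<m$, and $\max\{\alpha_\tU,\rho_{\tU^*}\}\le\sqrt{\alpha_\tV}$.
\end{enumerate}
\end{corollary}

The corrected factor in (a) agrees with the matrix result \cite[Theorem~1(a)]{MNR}.

\begin{remark}
If every row slice of $\tA$ lies in a block of positive probability, then $\langle Ax,\Hbar Ax\rangle=0$ forces $Ax=0$, so $\rho_\tA<1$. With $\rho=\max\{\rho_\tV,\rho_\tU,\rho_{\tU^*}\}$, both factors in Theorem~\ref{thm:main} are at most
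\[
\Big(1+\kappa_\tV t+\kappa_\tV\kappa_\tU\tfrac{t(t+1)}2\Big)\rho^t ,
\]
and linear convergence follows. Here it matters that the rates are measured on row spaces. By rank, $\alpha_\tV=1$ whenever $n>m_1$, and $\beta_\tU=1$ whenever $m>m_1$. The latter case includes every inconsistent outer system allowed by the hypotheses.
\end{remark}

\subsection{Organization of the paper}
Subsections~\ref{sec:lemma} and~\ref{sec:proof} contain the whole proof of Theorem~\ref{thm:main}. Subsection~\ref{sec:closed} makes the scalar comparison with the printed bounds. Section~\ref{sec:examples} gives equality cases and counterexamples.

\section{Convergence Analysis}

Every sequence in either method takes Kaczmarz steps toward a right-hand side supplied by the preceding sequence, or toward a fixed one. It is therefore enough to see how an error bound passes through one such stage.

\subsection{Fundamental Lemma}\label{sec:lemma}

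\begin{lemma}\label{lem:main}
Let $\tX^\ddagger$ lie in the row space of $\tA$. Let $\tX^{(0)}=0$ and $\tX^{(t)}=\step_{\tA,\tau_t}(\tX^{(t-1)},\tB^{(t)})$, where $\tau_t$ is drawn from $T_\tA$ independently of the pair $(\tX^{(t-1)},\tB^{(t)})$. Suppose that, for some $g\ge0$,
\[
\E\|\tB^{(t)}-\tA\tX^\ddagger\|_F^2\le g(t)\,\|\tA\tX^\ddagger\|_F^2\qquad(t\ge1).
\]
Then
\[
\E\|\tX^{(t)}-\tX^\ddagger\|_F^2\le\Big(\rho_\tA^t+\kappa_\tA\sum_{s=1}^t\rho_\tA^{t-s}g(s)\Big)\|\tX^\ddagger\|_F^2\qquad(t\ge0).
\]
\end{lemma}

\begin{proof}
Unfold, and put $E=X^{(t-1)}-X^\ddagger$, $D=B^{(t)}-AX^\ddagger$, and $H=H_{\tau_t}$. By~\eqref{eq:step}, the new error is $E-A^TH(AE-D)$. Since $HAA^TH=H$,
\begin{align}
\|X^{(t)}-X^\ddagger\|_F^2&=\|E\|_F^2-2\langle AE,H(AE-D)\rangle+\langle AE-D,H(AE-D)\rangle\notag\\
&=\|E\|_F^2-\langle AE,HAE\rangle+\langle D,HD\rangle.\label{eq:identity}
\end{align}
This is affine in $H$, which is independent of $(E,D)$, so its expectation is unchanged when $H$ is replaced by $\Hbar$. The columns of $E$ lie in $\range(A^T)$, because those of $X^\ddagger$ and of every increment in~\eqref{eq:step} do. Hence $e_t=\E\|X^{(t)}-X^\ddagger\|_F^2$ satisfies
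\[
e_t\le\rho_\tA e_{t-1}+\|\Hbar\|_2\,\E\|D\|_F^2\le\rho_\tA e_{t-1}+\kappa_\tA\,g(t)\|X^\ddagger\|_F^2 .
\]
Induction from $e_0=\|X^\ddagger\|_F^2$ finishes the proof.
\end{proof}

Identity~\eqref{eq:identity} is the Pythagorean relation of \cite{ZF,MNR,DS,source}, written so that all dependence on the sampled block sits in $H$. In this form it can be averaged directly for any distribution. The conclusion of the lemma has the same form as its hypothesis, so applications can be chained.

\subsection{FacTBRK and FacTBREK}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tensor $\tX^\ddagger$ lies in the row space of $\tV$. Uniqueness of $\tZ^\ddagger$ makes $\bcirc(\tU)$ injective, so $\tZ^\ddagger$ lies in the row space of $\tU$. Each sample is independent of everything computed before it is drawn.

For part (1), apply Lemma~\ref{lem:main} to $\tZ^{(t)}$ with $g=0$, and then to $\tX^{(t)}$ with $g(s)=\rho_\tU^s$.

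For part (2), put $\tS^{(t)}=\tY-\tW^{(t)}$. A step is linear in its pair of arguments, and $\step_{\tU^*,l_t}(\tY,\tU^*\tY)=\tY$. Thus $\tS^{(0)}=0$ and $\tS^{(t)}=\step_{\tU^*,l_t}(\tS^{(t-1)},\tU^*\tY)$. Apply Lemma~\ref{lem:main} to the following rows in turn.
\[
\begin{array}{cccc}
\text{iterate}&\text{operator}&\text{right-hand side}&\text{target}\\ \hline
\tS^{(t)}&\tU^*&\tU^*\tY&\tU\tZ^\ddagger\rule{0pt}{2.8ex}\\
\tZ^{(t)}&\tU&\tS^{(t)}&\tZ^\ddagger\\
\tX^{(t)}&\tV&\tZ^{(t)}&\tX^\ddagger
\end{array}
\]
In the first row, the target lies in the row space of $\tU^*$, and the normal equations $\tU^*\tU\tZ^\ddagger=\tU^*\tY$ allow $g=0$. The conclusion for each row is the hypothesis for the next, and the last conclusion is part (2).

It remains to compare constants. The number $1-\alpha_\tA$ is the minimum in Definition~\ref{def:constants} taken over all unit vectors, so $\rho_\tA\le\alpha_\tA$. Also $\Hbar\preceq\E[\sigma_\tau^{-2}R_\tau^TR_\tau]$. The diagonal matrices $R_\tau^TR_\tau$ satisfy $\sum_\tau R_\tau^TR_\tau\preceq c_\tA I$ and $R_\tau^TR_\tau\preceq I$. These give $\|\Hbar\|_2\le\theta_\tA/(d_\tA p)$ in the two respective cases of the definition of $\theta_\tA$.
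\end{proof}

\subsection{Closed-Form Bounds}\label{sec:closed}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
For $a,b\ge0$ and $s\le t$, we have
\begin{equation}\label{eq:geometric}
\sum_{r=1}^s a^{s-r}b^r\le C_t(a,b)\max\{a,b\}^s\cdot
\begin{cases}b/a&\text{if }0<a<b,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Indeed, the sum equals $b(a^s-b^s)/(a-b)$ when $a\ne b$, and is always at most $s\max\{a,b\}^s$. Next, suppose $\tA$ has $N$ column slices. The $Np\times Np$ projector $A^TH_\tau A$ has trace $|\tau|p$, so $\alpha_\tA\ge1-d_\tA/N$. Therefore
\begin{equation}\label{eq:trace}
d_\tA p\,\alpha_\tA\ge 2(N-1)/N\ge1\qquad\text{if } p\ge2\text{ and }d_\tA<N.
\end{equation}

(a) Insert \eqref{eq:compare} and~\eqref{eq:geometric} into Theorem~\ref{thm:main}(1). The gain $1/(d_\tV p)$ absorbs the factor $\alpha_\tU/\alpha_\tV$ outside the excluded case. By~\eqref{eq:trace}, that case cannot occur when $p\ge2$ and $d_\tV<n$.

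(b) Treat the inner sum in Theorem~\ref{thm:main}(2) in the same way. The outer sum has $t$ terms. In each of them, the products of powers of the rates have total degree $t\ge2h$, and so are at most $\max\{\alpha_\tV,\alpha_\tU,\beta_\tU\}^{2h}$.

(c) Here $\beta_\tU=1$, and $b=\alpha_\tU$ satisfies $d_\tU p\,b\ge1$ by~\eqref{eq:trace}. If $b=1$, then $\alpha_\tV=1$ and (b) already gives~\eqref{P2}. Otherwise put $u=\sqrt{\alpha_\tV}$ and $v=b/u$, so that $u,v\le1$ and $uv=b<1$. Definition~\ref{def:constants} gives $1-b\le\kappa_\tU$. Using $\rho_\tV\le u^2$, $\rho_\tU\le uv$, and $\rho_{\tU^*}\le u$, we bound the sum over $s$ in Theorem~\ref{thm:main}(2) by
\[
\kappa_\tU u^t\Big(\sum_{i+j=t}\frac{u^iv^j}{1-uv}+\sum_{i+j<t}u^iv^j\Big)
\le\kappa_\tU u^t\sum_{|i-j|\le t}u^iv^j
\le\kappa_\tU u^t\,\frac{2t+1}{1-b},
\]
where $i,j$ are nonnegative integers. The first inequality follows by expanding $1/(1-uv)$, and the second by summing along each diagonal $i-j=\text{const}$. Finally, $u^t\le\alpha_\tV^h$, and $2\kappa_\tV\kappa_\tU\le K_\tV K_\tU b$ by~\eqref{eq:compare}. Since $C_t(b,1)=b/(1-b)$, this gives~\eqref{P2}.
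\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Equality in Theorem~\ref{thm:main}}
Let $\tU=\tV=\tI\in\R^{n\times n\times p}$. For each operator, draw the block uniformly from all subsets of $[n]$ of size $d_\tA$. Then $\Hbar=(d_\tA/n)I$, so $\kappa_\tA=1-\rho_\tA=d_\tA/n$, and every inequality in the successive applications of Lemma~\ref{lem:main} is an equality. Both bounds of Theorem~\ref{thm:main} are thus attained for all $t$ and all $\tY$.

\subsection{Counterexamples to the Printed Bounds}\label{sec:counter}
Let $\tV=\tI\in\R^{2\times2\times p}$ and
\[
\tU_1=\begin{pmatrix}1&0\\0&1\\0&1\\0&1\end{pmatrix},\qquad
\tY_1=\begin{pmatrix}1\\ \eta\\-\eta\\0\end{pmatrix},
\]
with all other frontal slices of $\tU$ and $\tY$ zero. Sample single slices uniformly. The hypotheses of Theorem~\ref{thm:main} hold, and the outer system is consistent exactly when $\eta=0$. The tensor $\tX^\ddagger=\tZ^\ddagger$ has first entry $1$ and all other entries $0$. We have $\alpha_\tU=3/4$, $\alpha_\tV=1/2$, and $K_\tV=p/2$. In either method, the first entries of $\tZ^{(t)}$ and $\tX^{(t)}$ stay zero as long as row $1$ of $\tU$ has not been drawn. Hence
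\begin{equation}\label{eq:lower}
\E\|\tX^{(t)}-\tX^\ddagger\|_F^2\ge(3/4)^t .
\end{equation}

\textbf{FacTBREK.} The expression~\eqref{P2} is $O(t^2\,2^{-t/2})$, and $2^{-1/2}<3/4$. It therefore contradicts~\eqref{eq:lower} for all large $t$, for every $p$ and $\eta$. This remains so if $\beta_\tU$ is replaced by $\rho_{\tU^*}$. In particular, the last hypothesis of Corollary~\ref{cor:printed}(c) cannot be dropped.

\textbf{FacTBRK.} Take $\eta=0$ and $p=1$. The iterate $\tX^{(t)}$ jumps from $0$ to $\tX^\ddagger$, and stays there, the first time a draw of row $1$ of $\tV$ comes after some draw of row $1$ of $\tU$. Conditioning on the first draw of the latter row gives
\[
\E\|\tX^{(3)}-\tX^\ddagger\|_F^2=1-\Big(\frac14\cdot\frac78+\frac3{16}\cdot\frac34+\frac9{64}\cdot\frac12\Big)=\frac{73}{128}.
\]
This equals the bound of Theorem~\ref{thm:main}(1), whereas~\eqref{P1} equals $\frac18+\frac12\cdot2\cdot\frac{27}{64}=\frac{70}{128}$.

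For arbitrary $p$, keep $\eta=0$ and draw the blocks $\{2\}$ and $\{1,2\}$ of $\tV$ with probabilities $\varepsilon$ and $1-\varepsilon$. Then $\alpha_\tV=\varepsilon$ and $K_\tV=2p$. For fixed $t\ge1$, the expression~\eqref{P1} tends to $0$ as $\varepsilon\downarrow0$, while~\eqref{eq:lower} still holds. So neither $p\ge2$ nor $d_\tV<n$ suffices alone in Corollary~\ref{cor:printed}(a).

\section{Conclusion}

After one substitution, FacTBREK is the three-factor version of FacTBRK applied to the consistent system $\tU^*\tU\tV\tX=\tU^*\tY$. A single lemma, used once per factor, therefore analyzes both methods for every block distribution. The resulting bounds can be attained, and they imply the main theorem of~\cite{source} once its closed forms are corrected.

\end{document}
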